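# NEAR-MINIMAX BLIND GRAPH MULTI-FILTER IDENTIFICATION IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One unknown input drives $M$ unknown graph filters of order at most $L$. Their outputs are observed at the $N$ nodes of a known graph, in white Gaussian noise of known variance $\sigma^2$. For every normal shift operator, we give a randomized polynomial-time estimator whose expected error is at most $\sigma^2(ML+\sqrt{MLN_1})$, up to logarithmic factors. The error is the energy of the noiseless outputs that the estimated filters cannot explain, and $N_1$ counts the frequencies excited below the noise level. The logarithms involve $N$, $M$, the signal-to-noise ratio and the ratio between the diameter and the smallest gap of the spectrum. Nothing is assumed about common roots, conditioning or the richness of the input. The estimator does not know $L$, yet with high probability it returns complex filters of order at most $L$. For complex filters and inputs, a lower bound shows that its worst-case error is optimal up to the same logarithms on every such graph with distinct eigenvalues.

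***Index Terms***— blind identification, graph filter, minimax estimation, semidefinite programming

## 1. INTRODUCTION

Linear diffusion over a network is described by a graph filter, that is, a polynomial in a matrix encoding the graph [1]. Zhu, Iglesias, Marques and Segarra [2] asked whether several such processes can be learned from their outputs when they share an unknown input. They extended the cross-relation method of classical multi-channel identification [3] to graphs, and gave conditions for exact recovery without noise. In practice the outputs are noisy and the orders unknown. The question is then how accurately the processes can be estimated, and whether an efficient algorithm reaches that accuracy.

Existing answers are partial, even for time-invariant channels. The journal version [4] of [2] characterizes noiseless identifiability and proves a stability bound. That bound requires a dual certificate and grows with inverse singular values of the data matrix. Classical performance analyses are asymptotic, for fixed coprime channels [5]. The finite-sample guarantees of Lee, Krahmer and Romberg [6] and of Lee, Tian and Romberg [7] confine the channels to random subspace models. Maximum likelihood is a non-convex problem that is usually attacked by local iterations [8, 9]. Cifuentes' semidefinite relaxation for problems of this type is exact for sufficiently small noise, under a non-degeneracy condition [10]. The closest results in spirit are the conditioning-free convex estimators for scalar signals obeying an unknown linear recurrence [11, 12]. They rely on time invariance and have no unknown input.

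**Contributions and paper outline.** We determine the minimax error up to logarithmic factors, for normal shifts with distinct eigenvalues, and attain it in polynomial time. The upper bound (Theorem 1) holds for every normal shift, filter bank and input, with known or unknown order. To our knowledge it is new even for circular convolution.

The main idea is that the gain of a filter bank may vary exponentially over the spectrum, but its logarithm is nearly affine on all but about $L$ cells of each scale. The cross relations can therefore be normalized locally by a polynomial number of fixed weights, which leads to one semidefinite program. We borrow Gaussian sample splitting [13], multiscale residual constraints [14], instrumental variables [15] and Gaussian rounding [16]. Lemma 2 uses the first main theorem of Nevanlinna–Cartan theory.

Section 2 fixes the model. Section 3 constructs and analyzes the estimator, and compares its coefficient error with the Cramér–Rao bound. Section 4 proves the lower bound, and Section 5 concludes.

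## 2. PRELIMINARIES

We write $C,c$ for positive absolute constants, and $A\asymp B$ for $cB\le A\le CB$. A standard Gaussian vector has law $\mathcal{CN}(\mathbf 0,\mathbf I)$.

**Graph filter banks in noise.** Let the shift $\mathbf S=\mathbf V\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)\mathbf V^{\mathsf H}$ be normal, with $\mathbf V$ unitary. This covers all undirected graphs and the directed cycle. Eigenvalues may repeat. The *spread* $\Delta$ is the largest distance between eigenvalues divided by the smallest nonzero one, with $\Delta=1$ if they all coincide. For the directed cycle, $\Delta\le N$.

A *bank of order at most $L$* is a vector $p=(p^{(1)},\dots,p^{(M)})$ of complex polynomials of degree less than $L$, with coefficient vector $\mathbf h\in\mathbb C^{ML}$. We assume $M\ge2$ and $L\le N$. The outputs $p^{\star(i)}(\mathbf S)\mathbf x$ of the true bank $p^\star$ are observed in independent white Gaussian noise. Applying $\mathbf V^{\mathsf H}$ and grouping the $M$ outputs by frequency gives

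$$y_n=\mu_n+\sigma g_n,\qquad \mu_n=\tilde x_n\,p^\star(\lambda_n)\in\mathbb C^M,\tag{1}$$

where the $g_n$ are independent and standard Gaussian. Real noise reduces to this model by adding independent imaginary noise, which doubles $\sigma^2$. Put $\|\mu\|^2=\sum_n\|\mu_n\|^2$.

We measure the error of a bank $p$ by

$$\ell(p)=\min_{\mathbf x'}\sum_{i=1}^M\|p^{\star(i)}(\mathbf S)\mathbf x-p^{(i)}(\mathbf S)\mathbf x'\|^2=\sum_{n=1}^N\mathrm{dist}^2\big(\mu_n,\mathbb C\,p(\lambda_n)\big).\tag{2}$$

Thus $\ell(p)/\sigma^2$ is the Kullback–Leibler divergence from the truth to the nearest model with filters $p$. It ignores exactly the ambiguities of the noiseless problem.

**Cross relations.** For $u,v\in\mathbb C^M$, let $u\wedge v=(u_iv_j-u_jv_i)_{i<j}$. Then $\|u\wedge v\|=\|u\|\|v\|\sin\angle(u,v)$, where $\angle$ is the angle between complex lines. The cross relations of [2, 3] read $\mu_n\wedge p^\star(\lambda_n)=0$. The least-squares criterion of [2] is

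$$\sum_n\|y_n\wedge p(\lambda_n)\|^2=\sum_n\|p(\lambda_n)\|^2\,\mathrm{dist}^2\big(y_n,\mathbb C\,p(\lambda_n)\big).$$

It differs from the likelihood criterion by the weights $\|p(\lambda_n)\|^2$, whose range can be exponential in $L$.

**Standard facts.** For $s\ge1$, each of the following holds with probability at least $1-e^{-s}$ (see [17, Ch. 3–4]).

- A centered Gaussian vector with covariance $\preceq\mathbf I$ and trace at most $r$ has squared norm at most $C(r+s)$.
- Any $n$ independent standard Gaussian vectors in $\mathbb C^M$ satisfy $\|\sum_j g_jg_j^{\mathsf H}-n\mathbf I\|\le C(\sqrt{n(M+s)}+M+s)$.

If $P$ is a nonzero vector polynomial of degree less than $L$, then $\log\|P\|$ is subharmonic and its Riesz measure $\nu$ has mass less than $L$. For every $R>0$ there is a constant $b$ such that [18]

$$\log\|P(w)\|=b+\int_{|\zeta|\le R}\log|w-\zeta|\,d\nu+\int_{|\zeta|>R}\log|1-w/\zeta|\,d\nu.\tag{3}$$

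## 3. JOINT ESTIMATION OF NETWORK PROCESSES FROM NOISY OUTPUTS

**Problem 1** *From $\mathbf S$, $\sigma$ and the data (1), find a bank $\hat p$ of order at most $L$ with small error $\ell(\hat p)$.*

Fix $t\ge2$ such that

$$e^t\ge\max\{N,\ M,\ \Delta,\ \|\mu\|/\sigma\}.$$

For $0<\rho\le1$, call a frequency *weak* if $\|\mu_n\|^2<\rho\sigma^2$, and let $N_\rho$ be the number of weak frequencies. Running time counts arithmetic operations, with the eigendecomposition of $\mathbf S$ given.

**Theorem 1** *There is a randomized algorithm that receives a normal shift $\mathbf S$, the data (1), $\sigma$ and $t$, but not $L$, and runs in time polynomial in $N$, $M$ and $t$. Its output is a complex bank $\hat p$ whose order is at most $L$ with probability at least $1-Ce^{-4t}$. For every $0<\rho\le1$,*

$$\mathbb E\,\ell(\hat p)\le C\,t^5\sigma^2\left(\frac{ML}{\rho}+\sqrt{MLN_\rho}\right).\tag{4}$$

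When every frequency is excited above the noise level, (4) is the number of filter coefficients times $\sigma^2$, up to the factor $Ct^5$. Section 3.1 constructs the estimator for a given order. Section 3.2 removes that knowledge and completes the proof.

### 3.1. Known filter orders

In this subsection we assume $p^\star(\lambda_n)\ne0$ for all $n$. Section 3.2 shows that this costs nothing.

**Splitting.** Draw independent standard Gaussian vectors $\xi_n^1,\xi_n^2,\xi_n^3$, with average $\bar\xi_n$. The vectors $y_n+\sqrt3\,\sigma(\xi_n^j-\bar\xi_n)$ are independent, with mean $\mu_n$ and covariance $3\sigma^2\mathbf I$. Rescale so that $3\sigma^2=1$, and denote these three copies by $y'_n,y''_n,y'''_n$, with noises $g'_n,g''_n,g'''_n$. Now $\|\mu\|\le e^t$.

**Cells.** An affine change of $\mathbf S$ preserves filter orders. We may therefore place the spectrum in the unit square $[0,1)^2\subset\mathbb C$, with distinct eigenvalues at least $1/(2\Delta)$ apart.

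A *cell* is either a dyadic square of side $2^{-j}$, $0\le j\le\lceil\log_24\Delta\rceil$, that contains an eigenvalue, or a single eigenvalue (a *point cell*). Each smallest square contains one distinct eigenvalue, whose point cell is its only child. There are $O(Nt)$ cells.

On a cell $Q$ with center $c_Q$ and side $r_Q$, we use the coordinate $w$ given by $z=c_Q+r_Qw$. We write $n\in Q$ when $\lambda_n\in Q$. The coordinate $w_n$ of such an eigenvalue satisfies $|w_n|\le1$. In a point cell, $r_Q=0$ and $w_n=0$.

For a scalar sequence $\beta$ and a function $f$, the symbol $\beta f$ denotes the sequence $(\beta_nf(w_n))_{n\in Q}$, and similarly for $\wedge$ and $\otimes$. Sequences carry the Euclidean norm. For a holomorphic function $f=\sum_jf_jw^j$, put

$$\|f\|_\circ^2=\frac1{2\pi}\int_0^{2\pi}\|f(2e^{\mathrm i\varphi})\|^2\,d\varphi=\sum_j4^j\|f_j\|^2.$$

**The estimator.** Let $k=\lceil2t\rceil$. For each cell $Q$, compute:

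1. a top unit eigenvector $v$ of $\sum_{n\in Q}y'_ny_n'^{\mathsf H}$;
2. the scalars $\hat\beta_n=v^{\mathsf H}y''_n$, for $n\in Q$;
3. the orthogonal projector $\Pi_Q$ onto the span of the sequences $\hat\beta w^j$, $0\le j<k$.

The projector acts on vector-valued sequences componentwise. For each Gaussian integer $a$ with $|a|\le N+1$, set $p_{Q,a}(w)=e^{-aw}p(c_Q+r_Qw)$ and

$$T_{Q,a}(p)=\|\Pi_Q(y'''\wedge p_{Q,a})\|^2,\qquad E_{Q,a}(p)=\|p_{Q,a}\|_\circ^2,\qquad B_n(p)=\|p(\lambda_n)\|^2.$$

These are Hermitian forms in $\mathbf h$, so they extend to linear functions of $\mathbf X$ in place of $\mathbf h\mathbf h^{\mathsf H}$. With $\tau=C_1Mt$ for a large absolute constant $C_1$, we solve

$$\text{find }\mathbf X\succeq0\quad\text{such that}\quad T_{Q,a}(\mathbf X)\le\tau E_{Q,a}(\mathbf X)\ \ \forall Q,a,\qquad B_n(\mathbf X)\ge1\ \ \forall n.\tag{5}$$

The estimate is one random draw $\hat{\mathbf h}\sim\mathcal{CN}(\mathbf 0,\mathbf X)$.

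The analysis rests on two lemmas. The first controls the noise simultaneously for all banks and weights.

**Lemma 1** *Fix a cell $Q$ and an orthogonal projector $\Pi$ of rank at most $k$. Let $g_n\in\mathbb C^m$, $n\in Q$, be independent and standard Gaussian. With probability at least $1-e^{-10t}$, every vector-valued $f$ holomorphic near $|w|\le2$ satisfies*

$$\|\Pi(g\otimes f)\|\le C\sqrt{mt}\,\|f\|_\circ.$$

*The same bound then holds with $\wedge$ in place of $\otimes$.*

**Proof:** The vector $\Pi(w^jg)$ is Gaussian, with covariance $\preceq\mathbf I$ and trace at most $mk$. By a union bound, $\|\Pi(w^jg)\|^2\le C(mt+j)$ for all $j\ge0$, with the stated probability. Hence

$$\|\Pi(g\otimes f)\|\le\sum_j\|f_j\|\,\|\Pi(w^jg)\|\le C\|f\|_\circ\Big(\sum_j4^{-j}(mt+j)\Big)^{1/2}.$$

The wedge product is the image of the tensor product under a map of norm $\sqrt2$ that commutes with $\Pi$. □

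The second lemma explains why exponential weights suffice. Call a cell *regular* for a vector polynomial $P$ if $P$ does not vanish on $|w|\le2$ and, throughout this disk:

*(a)* $\sin\angle(P,u)\le1/100$ for some fixed unit vector $u$;

*(b)* $\big|\log\|P\|-b-\mathrm{Re}(aw)\big|\le C$ for some fixed real $b$ and Gaussian integer $a$ with $|a|\le N+1$.

A point cell is regular whenever $P$ is nonzero there.

**Lemma 2** *Let $P\ne0$ be a vector polynomial of degree less than $L$, with any number of components. Among the square cells of a given side, at most $CL\log(2N)$ are not regular for $P$.*

**Proof:** Express the Riesz measure $\nu$ of $\log\|P\|$ in the coordinate of $Q$, and put

$$m_Q=\int\min(1,|\zeta|^{-2})\,d\nu(\zeta).$$

There are at most $N$ cells of the given side. For any point of the plane, the $j$th nearest of them contributes at most $C/j$ to the sum of the integrands. Hence $\sum_Qm_Q\le CL\log(2N)$. It suffices to show that $Q$ is regular when $m_Q$ is below a small absolute constant.

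Let $\mathcal T(w_0,r)$ be the mean of $\log\|P\|$ on the circle $|w-w_0|=r$, minus $\log\|P(w_0)\|$. By (3),

$$\mathcal T(w_0,r)=\int\log^+\frac r{|\zeta-w_0|}\,d\nu(\zeta),$$

which is nondecreasing in $r$. Averaging over the disk $|w_0|\le1$ gives a point $w_0$ with $P(w_0)\ne0$ and $\mathcal T(w_0,20)\le\varepsilon:=Cm_Q$.

Set $u=P(w_0)/\|P(w_0)\|$ and $f=u^{\mathsf H}P$. Jensen's formula for $f$ gives

$$\mathcal T(w_0,r)=\operatorname*{mean}_{|w-w_0|=r}\log\frac{\|P\|}{|f|}+\sum_{f(\zeta)=0}\log^+\frac r{|\zeta-w_0|}.$$

Both terms are nonnegative. Taking $r=20$ and $\varepsilon<\log2$ shows that $f$ has no zero in $|w-w_0|\le10$. On that disk, $\log\|P/f\|$ is subharmonic and nonnegative, and its boundary mean is at most $\varepsilon$. The Poisson inequality bounds it by $3\varepsilon$ on $|w-w_0|\le5$. In particular,

$$0\le\log\|P\|-\log|f|\le3\varepsilon\qquad(|w|\le4),\tag{6}$$

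which proves (a) for small $\varepsilon$.

For (b), apply (3) with $R=8$. On $|w|\le4$, the second integral equals $\mathrm{Re}(a_0w)+O(m_Q)$, where $a_0=-\int_{|\zeta|>8}\zeta^{-1}d\nu$ satisfies $|a_0|\le L$. The absolute value of the first integral has area mean $O(m_Q)$ on this disk.

By (6), the harmonic function $\log|f|-b-\mathrm{Re}(a_0w)$ therefore has mean absolute value $O(\varepsilon)$ on $|w|\le4$. It is consequently $O(\varepsilon)$ pointwise on $|w|\le2$. Use (6) again and round $a_0$ to a Gaussian integer. □

We can now show that every solution of (5) is accurate, whatever its rank. Write $\mathbf X=\sum_j\mathbf h_j\mathbf h_j^{\mathsf H}$ and stack the corresponding banks into $P=(p_1,p_2,\dots)$. Wedge products with $P$ are taken bank by bank. With $u_n=p^\star(\lambda_n)/\|p^\star(\lambda_n)\|$, define

$$s_n=\frac{\|u_n\wedge P(\lambda_n)\|^2}{\|P(\lambda_n)\|^2}\in[0,1].$$

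**Proposition 1** *With probability at least $1-Ce^{-8t}$, both of the following hold.*

*i) $T_{Q,a}(p^\star)\le\frac\tau2E_{Q,a}(p^\star)$ for all $Q$ and $a$.*

*ii) Every solution of (5), posed for any order at most $L$, satisfies, for all $0<\rho\le1$,*

$$\sum_n\|\mu_n\|^2s_n\le C\Big(t^4ML/\rho+t^2\sqrt{MLN_\rho}\Big).$$

**Proof:** *Step 1: the good event.* For a cell $Q$, let $|Q|$ be its number of frequencies and define

$$\mathcal E_Q=\sum_{n\in Q}\|\mu_n\|^2,\qquad\beta_n=v^{\mathsf H}\mu_n,\qquad\gamma_n=v^{\mathsf H}g''_n.$$

Then $\hat\beta=\beta+\gamma$. Given $y'$, the $\gamma_n$ are independent and standard Gaussian. Let $\Pi_Q^0$ project onto the span of $\beta w^j$, $0\le j<k$.

We require three things in every cell. First, the conclusion of Lemma 1 holds for $(\Pi_Q,g''')$ and for $(\Pi_Q^0,\gamma)$. In each pair the projector depends only on earlier copies of the data, so the lemma applies conditionally. Second, $|\gamma_n|^2\le Ct$ and $\|g'''_n\|^2\le CMt$. Third,

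$$\Big\|\sum_{n\in Q}(y'_ny_n'^{\mathsf H}-\mu_n\mu_n^{\mathsf H}-\mathbf I)\Big\|\le C\Big(\sqrt{Mt\,\mathcal E_Q}+\sqrt{Mt\,|Q|}+Mt\Big).\tag{7}$$

The last two requirements follow from the Gaussian facts of Section 2, bounding the cross term $\sum\mu_ng_n'^{\mathsf H}$ in Frobenius norm. A union bound over the cells gives the stated probability. This event does not depend on $\mathbf X$.

Since $y'''\wedge p^\star_{Q,a}=g'''\wedge p^\star_{Q,a}$, Lemma 1 proves i) when $C_1$ is large.

*Step 2: a partition.* Fix a solution $\mathbf X$. Descend the tree of cells, and stop at cells that are regular for both $p^\star$ and $P$. Point cells qualify because $B_n(\mathbf X)\ge1$. There are $O(t)$ levels, and each cell has at most four children. By Lemma 2, we obtain a partition of the spectrum into $K\le CLt^2$ cells.

Let $Q$ be one of them, let $N_Q$ be its number of weak frequencies, and put $\ell_Q=\sum_{n\in Q}\|\mu_n\|^2s_n$. We will prove

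$$\ell_Q\le C\Big(Mt^2/\rho+t\sqrt{MN_Q}\Big).\tag{8}$$

Summing (8) and using $\sum_Q\sqrt{N_Q}\le\sqrt{KN_\rho}$ gives ii). Separating weak from other frequencies yields

$$|Q|\le N_Q+3\mathcal E_Q/\rho,\qquad\sum_{n\in Q}s_n\le N_Q+3\ell_Q/\rho.\tag{9}$$

*Step 3: cells of low energy.* Suppose $\mathcal E_Q\le C_2(Mt+\sqrt{Mt|Q|})$, where $C_2$ is a large constant. Substituting the first bound of (9) and solving for $\mathcal E_Q$ gives

$$\mathcal E_Q\le C\Big(Mt/\rho+\sqrt{MtN_Q}\Big).$$

Since $\ell_Q\le\mathcal E_Q$, (8) follows.

*Step 4: a local form of the residual.* In the remaining case, the right side of (7) is at most $\mathcal E_Q/100$. Let $u$ be the vector in (a) for $p^\star$. Then $\|\sum_{n\in Q}\mu_n\mu_n^{\mathsf H}-\mathcal E_Quu^{\mathsf H}\|\le\mathcal E_Q/100$. Comparing the Rayleigh quotients of $v$ and $u$ gives $|v^{\mathsf H}u|^2\ge0.96$.

It follows that $|v^{\mathsf H}p^\star|\ge\|p^\star\|/2$ on $|w|\le2$. Hence $\theta=p^\star/(v^{\mathsf H}p^\star)$ is holomorphic there, with $1\le\|\theta\|\le2$ and $\mu_n=\beta_n\theta(w_n)$.

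Take $a,b$ from (b) for $P$, and set $\tilde P=e^{-b-aw}P$ and $\psi=\theta\wedge\tilde P$. On $|w|\le2$ we have $\|\tilde P\|\asymp1$ and $\|\psi\|\le C$. Moreover,

$$\mu\wedge\tilde P=\beta\psi,\qquad\|\beta\psi\|^2\asymp\ell_Q,\qquad\|\psi(w_n)\|^2\asymp s_n.$$

The constraint of (5) indexed by $(Q,a)$ gives $\|\Pi_Q(y'''\wedge\tilde P)\|\le C\sqrt{Mt}$. Lemma 1 gives the same bound for $\|\Pi_Q(g'''\wedge\tilde P)\|$. Subtracting, we obtain $\|\Pi_Q(\beta\psi)\|\le C\sqrt{Mt}$.

Let $\phi$ be the Taylor polynomial of $\psi$ of degree less than $k$. Then $\|\phi\|_\circ\le C$, and $\|\phi-\psi\|\le C2^{-k}\le Ce^{-t}$ on $|w|\le1$. Put $D=\|\beta\phi\|$. Since $\|\mu\|\le e^t$ and $N\le e^t$, the preceding bounds and (9) give

$$\ell_Q\le C(D^2+1),\qquad\|\Pi_Q(\beta\phi)\|\le C\sqrt{Mt},\qquad\sum_{n\in Q}\|\phi(w_n)\|^2\le C\Big(N_Q+\frac{D^2+1}\rho\Big).\tag{10}$$

*Step 5: removing the projector.* The sequence $\hat\beta\phi$ lies in the range of $\Pi_Q$, and $\beta\phi$ lies in the range of $\Pi_Q^0$. Since $\beta=\hat\beta-\gamma$,

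$$D^2=\big\langle\hat\beta\phi,\ \Pi_Q(\beta\phi)\big\rangle-\big\langle\Pi_Q^0(\gamma\phi),\ \beta\phi\big\rangle.$$

By Lemma 1, the second term has modulus at most $C\sqrt t\,D$. For the first term, (10) and $|\gamma_n|^2\le Ct$ give

$$\|\hat\beta\phi\|\le D+C\sqrt t\,\Big(\sqrt{N_Q}+(D+1)/\sqrt\rho\Big).$$

Therefore

$$D^2\le C\,t\sqrt M\,\Big(\sqrt{N_Q}+(D+1)/\sqrt\rho\Big).$$

Solving for $D$ and using (10) proves (8). □

It remains to pass from the matrix $\mathbf X$ to a single bank.

**Proposition 2** *If $B_n(\mathbf X)>0$ for all $n$ and $\hat{\mathbf h}\sim\mathcal{CN}(\mathbf 0,\mathbf X)$, then*

$$\mathbb E\,\ell(\hat p)\le Ct\sum_n\|\mu_n\|^2s_n+2.$$

**Proof:** Fix $n$. If $s_n\ge1/2$, then $\sin^2\angle(\hat p(\lambda_n),u_n)\le2s_n$ trivially. Otherwise write

$$\hat p(\lambda_n)/\sqrt{B_n(\mathbf X)}=\alpha u_n+Z,\qquad Z\perp u_n.$$

Then $\mathbb E|\alpha|^2=1-s_n>1/2$ and $\mathbb E\|Z\|^2=s_n$. Gaussian regression gives $Z=\alpha d+W$, with $d$ deterministic and $W$ independent of $\alpha$. Here $\|d\|^2\le2s_n$ and $\mathbb E\|W\|^2\le s_n$. Thus

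$$\sin^2\angle(\hat p(\lambda_n),u_n)\le\min\{1,\ 4s_n+2\|W\|^2/|\alpha|^2\}.$$

The variable $|\alpha|^2$ is exponential, with density at most $2$. The event $|\alpha|^2<e^{-2t}$ therefore has probability at most $2e^{-2t}$, and the integral of $|\alpha|^{-2}$ over its complement is at most $4t+1$. Hence $\mathbb E\sin^2\angle(\hat p(\lambda_n),u_n)\le Cts_n+2e^{-2t}$. Multiply by $\|\mu_n\|^2$ and sum. □

This is the step that needs complex coefficients. The square of a real Gaussian variable has an unbounded density at zero, and the same argument would lose more than a logarithm.

### 3.2. Unknown filter orders

The thresholds in (5) do not depend on the order. We therefore try orders $1,2,\dots,N$ in turn, and round the first solution that the solver finds. If it finds none, we return a constant bank. To bound the work of the solver, we first replace the truth by a well-scaled bank.

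**Proof of Theorem 1:** *Scaling.* By interpolation we may assume that $L$ is at most the number of distinct eigenvalues. Normalize $\max_n\|p^\star(\lambda_n)\|=1$; if $p^\star$ vanishes on the whole spectrum, first replace it by a nonzero constant bank and the input by zero. Every Lagrange basis polynomial built on distinct eigenvalues is bounded by $\Delta^N$ on the spectrum.

Let $G=2N\Delta^Ne^{6t}$. For some $1\le j\le N+1$, no value $\|p^\star(\lambda_n)\|$ lies in $(G^{-j},G^{1-j})$. Let $\Omega$ be the set of distinct eigenvalues at which this value is at most $G^{-j}$. Then $|\Omega|<L$, since otherwise interpolation would bound all values by $N\Delta^N/G<1$.

Add to $p^\star$ the interpolating polynomial of degree less than $|\Omega|$ that raises each value on $\Omega$ to norm $G^{-j}$ without changing its direction. Zero values receive an arbitrary direction. Every other value changes by a relative amount at most $e^{-6t}$.

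Rotate each $\mu_n$ onto the line of the new bank, keeping its norm. This moves $\mu$ by at most $Ce^{-5t}$. The law of the data changes by at most $Ce^{-5t}$ in total variation, $\sqrt{\ell}$ changes by at most $Ce^{-5t}$, and $N_\rho$ is unchanged. Since always $\ell\le e^{2t}$, it suffices to prove the theorem for the new model. After rescaling the bank, we have

$$1\le\|p^\star(\lambda_n)\|\le CG^{N+1}\qquad\text{for all }n.$$

By Lagrange's formula, $\log\|\mathbf h^\star\|$ is bounded by a fixed polynomial in $N,M,t$.

*Running time.* Program (5) has $O(N^3t)$ linear constraints on a matrix of size at most $MN$. Work on the good event of Proposition 1, and let $\mathbf X_0=2\mathbf h^\star\mathbf h^{\star\mathsf H}$. Then

$$B_n(\mathbf X_0)\ge2,\qquad T_{Q,a}(\mathbf X_0)\le\tfrac\tau2E_{Q,a}(\mathbf X_0),\qquad E_{Q,a}(\mathbf X_0)\ge c\,e^{-2(N+1)}.$$

The last bound follows by evaluating $p^\star_{Q,a}$ at any $w_n$ of the cell. All forms in (5) have norm at most $\exp(\mathrm{poly}(N,M,t))$.

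Consequently, for an a priori value $\eta=\exp(-\mathrm{poly}(N,M,t))$, the ball of radius $\eta$ about $\mathbf X_0+\eta\mathbf I$ is feasible at order $L$ and lies within distance $1/\eta$ of the origin. The ellipsoid method [19] then finds a feasible point in polynomially many steps. We stop it after that many steps at each trial order. The slack shows that polynomially many digits of the forms suffice, and Step 4 needs only an approximate maximizer $v$ of the Rayleigh quotient.

*Accuracy.* On the good event, the search stops at an order at most $L$. Propositions 1 and 2 then give (4). The complementary event contributes at most $Ce^{-8t}e^{2t}$ to the expected error. Undoing the normalization $3\sigma^2=1$ completes the proof. □

### 3.3. Recovery of the filter coefficients

Coefficients can be recovered only when they are identifiable. Suppose that $p^\star$ does not vanish on the spectrum. Fix the scale by a linear functional $\omega$ with $\omega(p^\star)=1$; for example, $\omega$ may select one coefficient, as in [2]. For banks $e$ of order at most $L$, define

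$$\|e\|_{\mathcal I}^2=\sum_n\frac{\|\mu_n\wedge e(\lambda_n)\|^2}{\|p^\star(\lambda_n)\|^2}.$$

This is $\sigma^2$ times the Fisher information form of the coefficients, after the input has been eliminated. Let $\kappa$ be the least constant such that

$$\|e(\lambda_n)\|^2\le\kappa\,\|p^\star(\lambda_n)\|^2\,\|e\|_{\mathcal I}^2\qquad\text{for all }n\text{ and all }e\text{ with }\omega(e)=0.$$

It is finite whenever the noiseless cross relations determine the bank up to scale.

**Proposition 3** *Let $p$ be a bank of order at most $L$ that does not vanish on the spectrum. If $\kappa<\infty$ and $4\kappa\,\ell(p)\le1$, then $\omega(p)\ne0$ and*

$$\|p/\omega(p)-p^\star\|_{\mathcal I}^2\le4\,\ell(p).$$

**Proof:** If $\omega(p)=0$, applying the definition of $\kappa$ to $e=p$ gives $\kappa\,\ell(p)\ge1$, a contradiction. Otherwise set $e=p/\omega(p)-p^\star$. Then

$$\ell(p)=\sum_n\frac{\|\mu_n\wedge e(\lambda_n)\|^2}{\|p^\star(\lambda_n)+e(\lambda_n)\|^2}\ge\frac{\|e\|_{\mathcal I}^2}{(1+\sqrt\kappa\,\|e\|_{\mathcal I})^2}.$$

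Solving for $\|e\|_{\mathcal I}$ proves the claim. □

Suppose that $N_1\le ML$ and $\kappa\,t^5\sigma^2ML\le c$. By Theorem 1 and Markov's inequality, the normalized estimate has squared $\mathcal I$-error at most $Ct^5\sigma^2ML$ with probability at least $0.9-Ce^{-4t}$. The Cramér–Rao bound for unbiased estimators in this norm is $\sigma^2(ML-1)$. The estimator is thus within a factor $Ct^5$ of that bound on each such instance.

If $\mathbf S$, $\mathbf x$, $p^\star$ and $\omega$ are real, then $\|\cdot\|_{\mathcal I}$ is invariant under conjugation of coefficients. Taking real parts of the normalized estimate therefore gives real filters with the same guarantee.

## 4. LIMITS ON THE ATTAINABLE ACCURACY

The next bound applies to all estimators, regardless of their running time or of the order of the filters they return.

**Theorem 2** *Let $\mathbf S$ be normal with $N$ distinct eigenvalues, and let $1\le L<N$, $M\ge2$ and $\rho>0$. For every estimator, there are a complex bank of order at most $L$ and a complex input with $\|\mu_n\|^2=\rho\sigma^2$ for all $n$, such that*

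$$\mathbb E\,\ell(\hat p)\ge c\,\sigma^2\min\left\{\rho N,\ \frac{ML\max(1,1/\rho)}{\log N}\right\}.$$

**Proof:** Set $\sigma=1$ and $\rho'=\min(\rho,\rho^2)$.

*One frequency.* For a unit vector $u$, let $\mathsf P_u$ be the law of $\sqrt\rho\,e^{\mathrm i\varphi}u+g$, with $\varphi$ uniform. We claim that

$$\mathrm{KL}(\mathsf P_u\|\mathsf P_{u'})\le C\rho'\sin^2\angle(u,u').\tag{11}$$

Aligning the phases of $u,u'$ and using convexity gives the bound $2\rho\sin^2\angle(u,u')$. This settles $\rho\ge1$.

For $\rho\le1$, let $f_u$ be the density of $\mathsf P_u$ relative to pure noise. Jensen's inequality gives $f_u\ge e^{-\rho}$. Under pure noise, $\mathbb Ef_uf_{u'}=\sum_j(\rho|u^{\mathsf H}u'|)^{2j}/j!^2$. Bounding the divergence by the $\chi^2$ divergence yields

$$\mathrm{KL}(\mathsf P_u\|\mathsf P_{u'})\le2e\sum_{j\ge1}\frac{\rho^{2j}(1-|u^{\mathsf H}u'|^{2j})}{j!^2}\le C\rho^2\sin^2\angle(u,u').$$

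*A balanced basis.* Let $\mathbf v_n=(1,\lambda_n,\dots,\lambda_n^{L-1})^\top$. Any $L$ of these vectors are independent. Following Forster [20], minimize $\sum_n\log(\mathbf v_n^{\mathsf H}\mathbf G\mathbf v_n)$ over $\mathbf G\succ0$ with $\det\mathbf G=1$.

All but at most $L-1$ terms exceed $\log\|\mathbf G\|$ minus a constant depending on the spectrum. Any $L$ terms have a sum bounded below, by Hadamard's inequality. Since $N>L$, the minimum is attained. Stationarity says that the unit vectors $b_n=\mathbf G^{1/2}\mathbf v_n/\|\mathbf G^{1/2}\mathbf v_n\|$ satisfy

$$\sum_nb_nb_n^{\mathsf H}=(N/L)\,\mathbf I.\tag{12}$$

There is a vector $q$ such that the numbers $\alpha_n=q^\top b_n$ have two properties:

- the set $\mathcal J=\{n:1/2\le|\alpha_n|\le2\}$ has at least $N/2$ elements;
- $\sum_n|\alpha_n|^{-2}\le CN\log N$.

Indeed, take $q$ standard Gaussian. Each $n$ misses $\mathcal J$ with probability below $1/4$, so the first property has probability above $1/2$. The second has probability at least $0.8$, by excluding the event $\min_n|\alpha_n|^2<1/(10N)$ and applying Markov's inequality.

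*A prior.* Let $\mathbf R$ be an $(M-1)\times L$ standard Gaussian matrix. Choose the bank whose coefficient matrix has first row $q^\top\mathbf G^{1/2}$ and remaining rows $\epsilon\mathbf R\mathbf G^{1/2}$. Its direction $u_n$ at $\lambda_n$ is that of $(\alpha_n,\epsilon\mathbf Rb_n)$. Choose the input so that $\mu_n=\sqrt\rho\,e^{\mathrm i\varphi_n}u_n$, with independent uniform phases.

Comparing with $\epsilon=0$ in (11) bounds the mutual information between $\mathbf R$ and the data $Y$:

$$I(\mathbf R;Y)\le C\rho'\epsilon^2(M-1)N\log N.$$

Take $\epsilon^2=c_0\min\{1/M,\ L/(\rho'N\log N)\}$. For small $c_0$, this gives $I(\mathbf R;Y)\le(M-1)L/4$.

*The Bayes risk.* The divergence of any law from the standard Gaussian is at least the squared norm of its mean. Hence the posterior mean $\bar{\mathbf R}$ satisfies $\mathbb E\|\bar{\mathbf R}\|_F^2\le(M-1)L/4$. Let $\mathbf R'$ be a conditionally independent copy of $\mathbf R$ given $Y$, with directions $u'_n$. By (12),

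$$\sum_{n\in\mathcal J}\mathbb E\|(\mathbf R-\mathbf R')b_n\|^2\ge2(M-1)|\mathcal J|-\frac{2N}L\,\mathbb E\|\bar{\mathbf R}\|_F^2\ge\frac{(M-1)N}2.$$

For $n\in\mathcal J$, keeping only the wedge components that involve the first channel gives

$$\sin^2\angle(u_n,u'_n)\ge\frac{\epsilon^2}{64}\|(\mathbf R-\mathbf R')b_n\|^2\Big(1-\epsilon^2\|\mathbf Rb_n\|^2-\epsilon^2\|\mathbf R'b_n\|^2\Big).$$

Both matrices are marginally Gaussian, so the subtracted terms have expectation at most $C\epsilon^4M^2$. For small $c_0$, it follows that $\sum_n\mathbb E\sin^2\angle(u_n,u'_n)\ge c\,\epsilon^2MN$.

The sine is a metric on lines, and $(\mathbf R,Y)$ and $(\mathbf R',Y)$ have the same law. Every estimator therefore has Bayes risk at least

$$\frac\rho4\sum_n\mathbb E\sin^2\angle(u_n,u'_n)\ge c\,\rho\,\epsilon^2MN,$$

which is the claimed bound. □

Apply Theorem 2 with $\rho=\sqrt{ML/N}$ if $ML\le N$, and with $\rho=M$ otherwise. Together with Theorem 1, this shows that the minimax risk over all banks of order at most $L$ and all inputs with $\|\mu\|\le e^t\sigma$ is

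$$\sigma^2\big(ML+\sqrt{MLN}\big),$$

up to a factor $Ct^6$. If, in addition, every frequency carries energy at least $\rho\sigma^2$, with $\sqrt{ML/N}\le\rho\le1$, the minimax risk is $\sigma^2ML/\rho$ up to the same factor. One estimator attains all these rates without knowing $L$ or $\rho$.

## 5. CONCLUSIONS

For a known normal shift and white Gaussian noise of known variance, a bank of graph filters with a common unknown input can be estimated in polynomial time with the error bound (4). When the eigenvalues are distinct, this bound is minimax up to logarithmic factors. Near-common roots and unknown orders affect how the error (2) translates into coefficient error, but they do not affect the bound itself.

The result has three main limitations. The logarithmic factor includes $\log\Delta$, which is large for spectra with exponentially small gaps. Real output filters are guaranteed only in the regime of Section 3.3. Finally, the constants and the size of (5) have not been optimized, and we report no numerical experiments. Non-normal shifts and windowed time-invariant observations remain open.
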